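# Self-normalized detection of trend breaks under arbitrary serial correlation: a worst-case perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhao and Shao (2020) detect changes in the growth of an epidemic by applying a self-normalized (SN) statistic to log cumulative counts, with critical values derived under weak dependence. We ask how large this statistic can be when there is no break and the serial correlation is unrestricted. The errors may be any Gaussian or regular linear process whose second differences are stationary up to a geometric factor. We show that the worst-case probability of exceeding $x$ is $\exp\{-\Theta(\log^2x)\}$, uniformly in the sample size $n\ge x$, even after maximizing over all subsamples. Hence a single critical value, of sharp order $\exp\{\Theta(\sqrt{\log(1/\alpha)})\}$, gives finite-sample level $\alpha$ under long memory, unit roots, cycles, and explosive or vanishing noise. The test attains the optimal detection rate for a kink without knowing the order of integration. We also prove that the SN-NOT segmentation algorithm is consistent under an arbitrary spectrum. Finally, we show that the published critical values do need enlarging: for a branching epidemic with constant growth, the statistic converges to about 219.5, whereas its tabulated 99.9% quantile is about 93.

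## 1. Introduction

A change in the growth rate of an epidemic appears as a bend in the curve of log cumulative cases. Jiang, Zhao and Shao (2020), henceforth JZS, search for such bends using the model
$$Y_t=\beta_0^{(j)}+\beta_1^{(j)}\,t/n+u_t,\qquad \tau_{j-1}<t\le\tau_j,\quad j=1,\dots,m+1,\tag{1.1}$$
where $\tau_0=0$, $\tau_{m+1}=n$, and the breaks $\mathbf b_j=\boldsymbol\beta^{(j+1)}-\boldsymbol\beta^{(j)}$ are nonzero. Their test builds on the self-normalization of Shao (2010) and Shao and Zhang (2010). Its null limit is pivotal when $\{u_t\}$ is stationary and weakly dependent.

For cumulative counts this condition is doubtful. Random variation in transmission accumulates on the log scale and produces integrated errors. Demographic randomness fades geometrically as the epidemic grows. King et al. (2015) document the danger of misspecifying the errors of cumulative data. Since the form of the noise is unknown, we ask: *is there one critical value that is valid whatever the serial correlation, and how large must it be?*

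Earlier work treats either a parametric range of dependence or a fixed sample size. Vogelsang (1997), Harvey, Leybourne and Taylor (2009) and Perron and Yabu (2009) test for a trend break under errors integrated of order zero or one. Iacone, Leybourne and Taylor (2013) allow fractional orders. SN tests for a mean shift under long memory have limits that depend on the memory parameter (Shao, 2011; Betken, 2016). Closest to our question, Pötscher and Preinerstorfer (2018) give conditions under which an autocorrelation robust Wald test admits a critical value valid for all stationary Gaussian errors. That value depends on the design, and hence on $n$. For many trend tests no such value exists (Pötscher and Preinerstorfer, 2019).

We answer the question for the unmodified JZS statistic, with an unknown break date and with bounds that do not depend on $n$. The main result determines its worst-case tail up to the constant in the exponent. The proof first bounds the statistic deterministically by a ratio: the oscillation of the partial sums over the whole sample, divided by their smallest oscillation over a block. It then shows that this ratio has a log-normal tail for every spectrum, because a single linear prediction error controls both numerator and denominator.

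The same bounds yield consistency of SN-NOT, the combination of the SN statistic with the narrowest-over-threshold rule of Baranowski, Chen and Fryzlewicz (2019). JZS give no theory for this algorithm. Zhao, Jiang and Shao (2022) prove consistency of a different SN algorithm for weakly dependent, piecewise stationary data, and note that guarantees for combinations with NOT are difficult to obtain.

We do not evaluate the constants in our bounds, so we do not provide a new table of critical values. The consistency results can be used without knowing these constants.

## 2. Methodology

### 2.1 Testing for a single change-point

Fix trimming parameters with
$$0<\epsilon<1/2,\qquad 0<\delta<\epsilon/4 .$$
JZS allow $\delta<\epsilon/2$, but our range includes the choice $(\epsilon,\delta)=(0.1,0.02)$ used in all their analyses. Put $h=\lfloor\epsilon n\rfloor$, $h_\delta=\lfloor\delta n\rfloor+2$ and $Z(a,b)=\{a+h_\delta,\dots,b-h_\delta\}$. Let $\widehat{\boldsymbol\beta}_{a,b}$ be the least squares coefficient vector of $Y_t$ on $(1,t/n)$ over $a<t\le b$.

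Call $(s,k,e)$ *admissible* if $0\le s\le k-h$ and $k+h\le e\le n$. Its *arms* are $(s,k]$ and $(k,e]$. Define
$$D=\frac{(k-s)(e-k)}{(e-s)^{3/2}}\big(\widehat{\boldsymbol\beta}_{s,k}-\widehat{\boldsymbol\beta}_{k,e}\big),$$
$$V=\sum_{\text{arms }(a,b]}\ \sum_{i\in Z(a,b)}\frac{(i-a)^2(b-i)^2}{(b-a)^2(e-s)^2}\big(\widehat{\boldsymbol\beta}_{a,i}-\widehat{\boldsymbol\beta}_{i,b}\big)^{\otimes2},$$
where $x^{\otimes2}=xx^\top$. Let $T(s,k,e)=D^\top V^{-1}D$, with $T=\infty$ if $V$ is singular. The JZS statistic and its maximum over subsamples are
$$G_n=\max_{h\le k\le n-h}T(0,k,n),\qquad G_n^*=\max_{(s,k,e)\text{ admissible}}T(s,k,e).$$

Both are unaffected by rescaling the data or adding a line. It is therefore natural to regard the noise as unchanging whenever a time shift alters its covariance only through these two operations. This leads to the following class, in which $L\ge2$ is fixed.

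**Assumption 2.1.** (i) For some $\rho>0$,
$$u_t-2u_{t-1}+u_{t-2}=\rho^t\xi_t,\qquad 3\le t\le n,$$
where $\{\xi_t\}_{t\in\mathbb Z}$ is weakly stationary with positive variance. Moreover $\xi_t=\sum_jc_{tj}z_j$ with $\sum_jc_{tj}^2<\infty$, where the $z_j$ are independent with mean zero, variance one and densities bounded by $L$.

(ii) $\mathbb E\exp(|z_j|/L)\le2$ for all $j$.

The spectral measure of $\{\xi_t\}$ is arbitrary, and both it and $\rho$ may depend on $n$. Every nonzero centered stationary Gaussian sequence is an allowed $\{\xi_t\}$. Some condition beyond stationarity is necessary. If $\xi_t$ is the indicator of a uniformly chosen residue class modulo $n$, multiplied by a random sign, then the noise is itself a broken line.

Let $\mathcal P_n$ be the set of laws of (1.1) with $m=0$ that satisfy Assumption 2.1.

**Theorem 2.1.** *There are positive constants $c,C,x_0$, depending only on $(\epsilon,\delta,L)$, such that for $x_0\le x\le n$,*
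$$\exp(-C\log^2x)\le\sup_{\mathbb P\in\mathcal P_n}\mathbb P(G_n>x)\le\sup_{\mathbb P\in\mathcal P_n}\mathbb P(G_n^*>x)\le\exp(-c\log^2x).$$
*The lower bound holds already for stationary Gaussian errors. If $m=0$ and only Assumption 2.1(i) holds, then $\mathbb P(G_n^*>x)\le x^{-c}$.*

Consequently, for a constant $C'$ and every $\alpha\le1/2$, the critical value
$$c_\alpha=\exp\{C'\sqrt{\log(1/\alpha)}\}$$
gives level $\alpha$ over all of $\mathcal P_n$, for every $n\ge c_\alpha$. As $\alpha\to0$, only the constant $C'$ can be improved. In particular, $c_\alpha$ grows more slowly than any power of $1/\alpha$, and scanning all admissible triples costs no factor that grows with $n$.

We turn to power. Put $S_t^u=n^{-1}\sum_{j=1}^tu_j$ for $0\le t\le n$, and let $\widetilde S$ be its residual from the least squares fit of a quadratic. The relevant noise level is
$$\sigma_n^2=\max_{0\le t\le n}\mathbb E\widetilde S_t^2 .$$
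For stationary errors with summable autocovariances, $\sigma_n=O(n^{-1/2})$.

**Theorem 2.2.** *Suppose Assumption 2.1(i) holds and there is one break $\mathbf b$, at $\tau\in[h,n-h]$.*

*(i) If $\|\mathbf b\|/\sigma_n\to\infty$, then $G_n\to\infty$ in probability.*

*(ii) Let the errors be integrated of order $d\in(-1/2,3/2)$, meaning that $\rho=1$ and $\xi$ has spectral density $|1-\mathrm e^{\mathrm i\omega}|^{4-2d}/(2\pi)$. Then $\sigma_n=O(n^{d-1/2})$.*

*(iii) In the setting of (ii), let the errors be Gaussian, let the trend be continuous at $\tau$, and let $\|\mathbf b\|=o(n^{d-1/2})$. Then power minus size tends to zero for every test that is unaffected by adding a line, even one that knows $d$, $\tau$ and $\mathbf b$.*

Thus the test with critical value $c_\alpha$ detects kinks at the optimal rate for all these $d$ simultaneously, without estimating $d$.

### 2.2 Multiple change-point estimation

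SN-NOT draws $M$ intervals $(s,e]$ uniformly among those of length at least $2h$, independently of each other and of the data. Among the drawn intervals with $\max_kT(s,k,e)>\zeta$ it selects a shortest one and reports a maximizing $k$. It then splits the sample at $k$ and repeats on each part, using the drawn intervals contained in that part. It stops when none exceeds $\zeta$.

We assume that
$$\tau_j-\tau_{j-1}\ge2h,\qquad j=1,\dots,m+1.\tag{2.1}$$
Put $\eta(k)=\min_{1\le j\le m}|k-\tau_j|/n$, with $\eta(k)=1$ if $m=0$. Write $\Psi(x)=x^{-c}$ under Assumption 2.1(i), and $\Psi(x)=\exp(-c\log^2x)$ if (ii) also holds.

**Theorem 2.3.** *Suppose (2.1) holds and Assumption 2.1(i) holds with $\rho=1$.*

*(i) Let $x_0\le x\le n$. With probability at least $1-\Psi(x)$,*
$$T(s,k,e)\le x\,\eta(k)^{-6}$$
*for all admissible triples with $n\eta(k)\ge2$. The constants $c$ and $x_0$ depend only on $(\epsilon,\delta,L)$, and in particular not on the breaks.*

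*(ii) Let $M\to\infty$, $\zeta=\zeta_n\to\infty$ and $\min_j\|\mathbf b_j\|^2/(\sigma_n^2\zeta_n)\to\infty$. Then the output of SN-NOT satisfies*
$$\mathbb P(\widehat m=m)\to1,\qquad \max_j|\widehat\tau_j-\tau_j|=O_p\big(1+n\zeta_n^{-1/6}\big).$$
*Part (ii) also holds if Assumption 2.1 is replaced by the weak dependence assumption of JZS.*

Part (i) is a finite-sample guarantee against false discoveries. For any threshold $\zeta\ge x$, with probability at least $1-\Psi(x)$ every reported point lies within $\max\{1,n(x/\zeta)^{1/6}\}$ of a true change-point. We do not claim that the localization rate in (ii) is optimal.

## 3. Analysis for cumulative cases under constant growth

We now show that the critical values derived under weak dependence fail for the simplest stochastic epidemic. Let daily incidence $I_t$ be a Galton–Watson process with $I_0=1$, offspring mean $\mu>1$, and finite positive offspring variance. Let $Y_t=\log(I_0+\dots+I_t)$. No parameter of this epidemic ever changes. For $0<a<1/2$ define
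$$\Delta(a)=\min_{\lambda\in\mathbb R}\int_a^{1-a}(1-x)^2\Big(1-\lambda\,\frac{1-x}{x}\Big)^2dx .$$

**Theorem 3.1.** *Almost surely on the event that the epidemic survives,*
$$G_n\to\frac{(1-\epsilon)^2}{\epsilon\,\Delta(\delta/\epsilon)},\qquad \frac1n\arg\max_kT(0,k,n)\to\epsilon .$$
*The same limits hold almost surely in (1.1) with $m=0$ and $u_t=\rho^tz_t$, for fixed $\rho\in(0,1)$ and independent standard normal $z_t$.*

For $(\epsilon,\delta)=(0.1,0.02)$, integration gives
$$\Delta(0.2)=0.168-\frac{(\log4-1.068)^2}{6.318-4\log4}=0.036907\ldots,$$
so the limit is about 219.47. The tabulated 95% and 99.9% quantiles in JZS are 32.727 and 92.982. With either, the test eventually reports a spurious break one tenth of the way through the sample. The cause is that the noise concentrates on one direction, that of an initial outlier. This is an instance of the concentration mechanism of Preinerstorfer and Pötscher (2016).

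The theorem does not imply that the empirical breaks found by JZS are spurious, since real counts also carry reporting noise. It does show that a critical value valid over $\mathcal P_n$ for all large $n$ must exceed 219.4, at any level below one. Theorem 2.1 shows that a finite one exists.

## References

Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81, 649–672.

Betken, A. (2016). Testing for change-points in long-range dependent time series by means of a self-normalized Wilcoxon test. *J. Time Series Anal.* 37, 785–809.

Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2009). Simple, robust, and powerful tests of the breaking trend hypothesis. *Econometric Theory* 25, 995–1029.

Iacone, F., Leybourne, S. J. and Taylor, A. M. R. (2013). Testing for a break in trend when the order of integration is unknown. *J. Econometrics* 176, 30–45.

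Jiang, F., Zhao, Z. and Shao, X. (2020). Time series analysis of COVID-19 infection curve: a change-point perspective. arXiv:2007.04553.

King, A. A., Domenech de Cellès, M., Magpantay, F. M. G. and Rohani, P. (2015). Avoidable errors in the modelling of outbreaks of emerging pathogens, with special reference to Ebola. *Proc. R. Soc. B* 282, 20150347.

Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 663–717.

Perron, P. and Yabu, T. (2009). Testing for shifts in trend with an integrated or stationary noise component. *J. Bus. Econom. Statist.* 27, 369–396.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *J. Econometrics* 207, 406–431.

Pötscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.

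Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Stat. Soc. B* 72, 343–366.

Shao, X. (2011). A simple test of changes in mean in the possible presence of long-range dependence. *J. Time Series Anal.* 32, 598–606.

Shao, X. and Zhang, X. (2010). Testing for change points in time series. *J. Amer. Statist. Assoc.* 105, 1228–1240.

Vogelsang, T. J. (1997). Wald-type tests for detecting breaks in the trend function of a dynamic time series. *Econometric Theory* 13, 818–849.

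Weber, M. (2011). On small deviations of stationary Gaussian processes and related analytic inequalities. arXiv:1104.2786.

Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. *J. R. Stat. Soc. B* 84, 1699–1725.

# Supplement

## Appendix A. Proofs

We fix notation, prove the theorems, and then establish the four lemmas they use. Constants $c,C>0$, including the one in $\Psi$, may change from line to line. They depend only on $(\epsilon,\delta,L)$, and on $d$ or the offspring law where these appear. We take $n$ large, which in the finite-sample statements is ensured by $n\ge x_0$.

Intervals of indices are sets of consecutive integers. Write
$$\nabla x_t=n(x_{t+1}-x_t),\qquad \mathcal Bx_t=x_{t-1},\qquad \|x\|_J^2=n^{-1}\sum_{t\in J}x_t^2 .$$
Polynomial sequences are written in the variable $t/n$, and $|q|$ is the Euclidean norm of the coefficients of $q$.

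Put $\gamma=(\epsilon-4\delta)/8$, $\gamma_0=\gamma/50$ and $l=\lfloor\gamma_0n\rfloor$. A *block* is an interval $[jl,(j+1)l-1]\subset[0,n]$ with $j$ an integer. There are at most $C$ blocks. For $\nu\in\{0,3\}$ define
$$N_{\nu,J}(x)=\min_{\deg q<\nu}\|x-q\|_J,\qquad \Lambda_\nu(x)=\frac{N_{\nu,[0,n]}(x)}{\min_{\text{blocks }J}N_{\nu,J}(x)} .$$
Here $q=0$ if $\nu=0$, and $\Lambda_\nu=\infty$ if the denominator vanishes.

Choose $U_0,\dots,U_{n+1}$ and $S=\nabla U$ with $\nabla S_{t-1}=Y_t$. Adding a cubic to $U$ adds a line to $Y$, so we may do this freely. If $\hat u_t$ are the residuals of the fit on $(a,b]$, set
$$R_i=n^{-2}\sum_{a<t<i}(i-t)\hat u_t,\qquad a\le i\le b+1.$$
Then $R=U-p$ for a cubic $p$, and the fitted line is $\nabla^2p_{t-1}$. By the normal equations, $R$ and $\nabla R$ vanish at $a$ and $b$. Thus $p=U$ and $\nabla p=S$ at both endpoints. For $b-a\ge\delta n$, interpolation gives
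$$\|\widehat{\boldsymbol\beta}_{a,b}\|\le C|p|\le C(|U_a|+|S_a|+|U_b|+|S_b|).\tag{A.1}$$

For an admissible triple, let $p_L,p_R$ be the cubics of its two arms. For a unit vector $v=(v_0,v_1)^\top$ put
$$w^2=w(v)^2=n^{-1}\sum_{\text{arms }(a,b]}\ \sum_{i\in Z(a,b)}\big\{v^\top(\widehat{\boldsymbol\beta}_{a,i}-\widehat{\boldsymbol\beta}_{i,b})\big\}^2 .$$
The weights in $V$ lie in $[\delta^4,1]$, so
$$c\,\frac{\|\widehat{\boldsymbol\beta}_{s,k}-\widehat{\boldsymbol\beta}_{k,e}\|^2}{\max_vw(v)^2}\le T(s,k,e)\le C\,\frac{(|p_L|+|p_R|)^2}{\min_vw(v)^2}.\tag{A.2}$$

**Proof of Theorem 2.1.** *Upper bounds.* Reversing time preserves $G_n^*$ and Assumption 2.1, and replaces $\rho$ by $1/\rho$. We may therefore write $\rho=\mathrm e^{-\theta/n}$ with $\theta\ge0$.

Suppose first that $\mathrm e^{3\theta}\le x^{1/6}$. For each lag $g$ and $3g\le t\le n$,
$$(1-\mathcal B^g)^3S_t^u=n^{-1}(1+\mathcal B+\dots+\mathcal B^{g-1})^3(\rho^t\xi_t).$$
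This is $\rho^t$ times a finite moving average of $\xi$. By Lemma A.4, $\Lambda_3(S^u)\le x^{1/3}$ with probability at least $1-\Psi(x)$. On this event Lemma A.2 applies, because $x\le n$, and gives $G_n^*\le Cx^{2/3}\le x$.

Suppose instead that $\mathrm e^{3\theta}>x^{1/6}$. Then $\rho<1$, and
$$X_t=-n^{-1}\sum_{j\ge3}\binom{j-1}{2}\rho^j\xi_{t+j}$$
is a weakly stationary sequence of linear forms in the $z_j$. It satisfies $(1-\mathcal B)^3(\rho^tX_t)=n^{-1}\rho^t\xi_t$. Hence $X_t$ has positive variance, and $\rho^tX_t$ differs from $S_t$ by a quadratic.

Lemma A.4, applied to $X$ with $\nu=0$ and no geometric factor, gives $\Lambda_0(X)\le x^{\gamma_0/20}$ with probability at least $1-\Psi(x)$. Since $\mathrm e^{\gamma_0\theta}>x^{\gamma_0/18}$, Lemma A.3 then gives $G_n^*\le C\le x$.

*Lower bound.* We use the Bernstein–Walsh theorem (Ransford, 1995, Section 6.3). It states that a function holomorphic near a compact set with connected complement can be approximated uniformly on that set, by polynomials of degree at most $K$, with error at most $C\mathrm e^{-cK}$.

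Take two disjoint closed rectangles in the open unit disc whose interiors contain $[-\sin0.6,\sin(\delta/4)]$ and $[\sin(\delta/2),\sin0.6]$, respectively. Let $P_K$ approximate $0$ on the first and $\arcsin^2$ on the second. Cauchy's estimates give the same order of approximation for the derivatives on the two real intervals. They also bound the coefficients of $P_K$ by $C^K$, because the first rectangle contains a disc about zero.

Thus $\Phi_K(y)=P_K(\sin y)$ is a trigonometric polynomial of degree at most $K$, which we may take real, with coefficients bounded by $C_1^K$ for some $C_1\ge1$. In $C^1$ norm it is within $C\mathrm e^{-cK}$ of $0$ on $[-0.6,\delta/4]$ and of $y^2$ on $[\delta/2,0.6]$.

Put $k=\lfloor n/2\rfloor$ and $y_t=(t-k)/n$, and define
$$U_t=g_0+\sum_{j=1}^K\{g_j\cos(jy_t)+g_j'\sin(jy_t)\},\qquad Y_t=u_t=\nabla^2U_{t-1},$$
with independent $\mathcal N(0,C_1^{2K})$ coefficients. These errors are stationary Gaussian. All the coefficients lie within $\mathrm e^{-K}$ of those of $\Phi_K$ with probability at least
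$$(c\,\mathrm e^{-K}C_1^{-K})^{2K+1}\ge\mathrm e^{-CK^2}.$$

On this event, compare $U$ with $U_t^\circ=n^{-2}(t-k)(t-k-1)\mathbf 1\{t\ge k\}$, which corresponds to the step $Y_t^\circ=2\cdot\mathbf 1\{t>k\}$. Every fit entering $T(0,k,n)$ has its endpoints in $[0,k]\cup[k+h_\delta,n]$. There $U-U^\circ$ and $\nabla(U-U^\circ)$ are $O(\mathrm e^{-cK}+n^{-1})$. By (A.1), the fits for $Y$ and $Y^\circ$ differ by the same order.

For $Y^\circ$, all contrasts in $V$ vanish and the two arm fits differ by $(2,0)^\top$. So (A.2) yields
$$G_n\ge c\,(\mathrm e^{-cK}+n^{-1})^{-2}.$$
For $x_0\le x\le n$, this exceeds $x$ when $K=\lceil C\log x\rceil$ with $C$ large. ∎

**Proof of Theorem 2.2.** (i) Let $(s,\tau,e)$ be admissible, with no other change-point strictly between $s$ and $e$. The trend then contributes nothing to $V$. Add a cubic so that the noise parts of $S$ and $U$ are $\widetilde S_t$ and $n^{-1}\sum_{j<t}\widetilde S_j$. The latter is bounded by $2\|\widetilde S\|_{[0,n]}$. Put
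$$\Xi=\|\widetilde S\|_{[0,n]}+|\widetilde S_s|+|\widetilde S_\tau|+|\widetilde S_e| .$$
By (A.1), $\max_vw(v)\le C\Xi$, and the two arm fits differ by at least $\|\mathbf b\|-C\Xi$. Therefore
$$T(s,\tau,e)\ge c\,(\|\mathbf b\|/\Xi-C)_+^2,\qquad \mathbb E\,\Xi^2\le C\sigma_n^2.\tag{A.3}$$
Take $s=0$ and $e=n$.

(ii) Write $\widetilde S_t=\sum_j\lambda_jS_j^u$. The weights annihilate quadratics and satisfy $\sum_j|\lambda_j|\le C$. Their Fourier transform therefore satisfies $|\hat\lambda(\omega)|\le C\min\{1,(n|\omega|)^3\}$. Since $(1-\mathcal B)^3S^u=\xi/n$,
$$\mathbb E\widetilde S_t^2=\frac1{2\pi n^2}\int_{-\pi}^{\pi}|\hat\lambda(\omega)|^2\,|1-\mathrm e^{\mathrm i\omega}|^{-2-2d}\,d\omega\le Cn^{2d-1}.$$

(iii) Up to a line, the trend is $b_1(t-\tau)_+/n$ with $|b_1|\le\|\mathbf b\|$. On $[1,n]$ it agrees with the tent $F_t=b_1(1-|t-\tau-n|/n)_+$, $t\in\mathbb Z$. The Fejér kernel formula gives $|\hat F(\omega)|\le C|b_1|n\min\{1,(n\omega)^{-2}\}$.

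The tests in question depend only on the second differences of the data. These are Gaussian with the same covariance under both hypotheses. By Parseval's identity and the Cauchy–Schwarz inequality, the squared Mahalanobis distance between the two laws is
$$\sup_\lambda\frac{\{\sum_{t=3}^n\lambda_t(1-\mathcal B)^2F_t\}^2}{\operatorname{Var}(\sum_{t=3}^n\lambda_t\xi_t)}\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hat F(\omega)|^2|1-\mathrm e^{\mathrm i\omega}|^{2d}\,d\omega\le Cb_1^2n^{1-2d}.$$
This tends to zero, and hence so does the total variation distance. ∎

**Proof of Theorem 2.3.** (i) As in the proof of Theorem 2.1, $\Lambda_3(S^u)\le x^{1/3}$ with probability at least $1-\Psi(x)$. Apply Lemma A.2.

(ii) Fix $x$ and work on the event in (i). For large $n$ we have $\zeta_n>x$ and
$$r_n:=\max\{1,n(x/\zeta_n)^{1/6}\}<h/4 .$$
If $m=0$, nothing is reported. Otherwise every reported point is within $r_n$ of a change-point. Reported points are at least $h$ apart by construction, so they correspond to distinct change-points.

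By (2.1), $m$ is bounded. Since $M\to\infty$, with probability tending to one there is, for each $j$, a drawn interval $(s_j,e_j]$ with $\tau_j-s_j$ and $e_j-\tau_j$ both in $[h,3h/2]$. Take the first such interval, a choice independent of the data. By (A.3), with probability tending to one $T(s_j,\tau_j,e_j)>\zeta_n$ for all $j$.

Suppose that no reported point is within $r_n$ of $\tau_j$. By (2.1), none is then within $7h/4$ of $\tau_j$. So $(s_j,e_j]$ lies in a segment on which the algorithm stopped, a contradiction. Letting $x$ be arbitrarily large proves both claims.

This argument uses only (A.3) and $\Lambda_3(S^u)=O_p(1)$. The assumption of JZS implies an invariance principle with positive long-run variance. The required tightness then follows from the continuous mapping theorem, because Brownian motion almost surely agrees with no quadratic on any interval. ∎

**Proof of Theorem 3.1.** Let $W_t=I_t/\mu^t$. This martingale converges almost surely and in $L^2$ to a variable $W$ of finite positive variance. Moreover $\mathbb E(W-W_t)^2\le C\mu^{-t}$, and $\{W>0\}$ is almost surely the survival event (Athreya and Ney, 1972, Chapter I). Put
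$$H_t=(\mu-1)\mu^{-t-1}\sum_{j\le t}I_j-W=(\mu-1)\sum_{j\le t}\mu^{j-t-1}(W_j-W)-\mu^{-t-1}W .$$
Then $\mathbb EH_t^2\le C\mu^{-t}$. On survival, $Y_t$ is a line plus $u_t=\log(1+H_t/W)$. Hence $\sum_tt|u_t|<\infty$ almost surely, and $\sum_{t>j}|u_t|=O_p(\mu^{-j/2})$.

We claim that $A=\sum_{t\ge1}u_t$ is almost surely nonzero on survival. Let $\mathcal F_j=\sigma(I_0,\dots,I_j)$. Since $W+H_t$ is $\mathcal F_j$-measurable for $t\le j$,
$$A=A_j-j\log W+\sum_{t>j}u_t$$
with $A_j$ measurable with respect to $\mathcal F_j$. On $\{A=0,W>0\}$ it follows that $|W-\mathrm e^{A_j/j}|=O_p(\mu^{-j/2}/j)$. Thus
$$\mathbb P(A=0,W>0)\le o(1)+\mathbb E\Big[\mathbf 1\{I_j>0\}\,\mathbb P\big(\mu^j|W-\mathrm e^{A_j/j}|\le\mu^{j/2}j^{-1/2}\ \big|\ \mathcal F_j\big)\Big].$$
Given $\mathcal F_j$, $\mu^jW$ is a sum of $I_j$ independent copies of $W$. On survival, $I_j\to\infty$ and $\mu^{j/2}j^{-1/2}=o(I_j^{1/2})$. The central limit theorem and dominated convergence show that the right side tends to zero, proving the claim. In the Gaussian example, $\sum_t t|u_t|<\infty$ and $A\ne0$ hold almost surely as well.

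Now fit lines to $u$. Uniformly for $r=i/n\ge\delta$,
$$n\widehat{\boldsymbol\beta}_{0,i}=A\begin{pmatrix}r&r^2/2\\ r^2/2&r^3/3\end{pmatrix}^{-1}\begin{pmatrix}1\\0\end{pmatrix}+o(1)=A\begin{pmatrix}4/r\\-6/r^2\end{pmatrix}+o(1).$$
All other fits entering $T(0,k,n)$ are $o(1/n)$.

Put $\kappa=k/n$, substitute $r=\kappa x$ in the Riemann sum defining $V$, and change basis in $\mathbb R^2$. The factor $A$ cancels, and uniformly in $k$,
$$T(0,k,n)=\frac{(1-\kappa)^2}{\kappa}\,[M_\kappa^{-1}]_{11}+o(1),\qquad M_\kappa=\int_{\delta/\kappa}^{1-\delta/\kappa}(1-x)^2\begin{pmatrix}1\\(1-x)/x\end{pmatrix}^{\otimes2}dx .$$
The matrices $M_\kappa$ are uniformly positive definite, and $[M_\kappa^{-1}]_{11}=1/\Delta(\delta/\kappa)$. As $\Delta(\delta/\kappa)$ increases with $\kappa$, the limit is strictly decreasing in $\kappa$. Both assertions follow. ∎

The next three lemmas are deterministic. On an arm $(a,b]$ we use the coordinate $y_i=(2i-a-b)/(b-a)$. The *core* $H$ of the arm is the set of $i$ for which $[y_i,y_{i+1}]$ meets $[-1/2,1/2]$. Because $\delta<\epsilon/4$, every index within $\gamma n$ of the core belongs to $Z(a,b)$.

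Call $v$ *exterior* to the arm if $v_0=0$ or $v_1/v_0\notin(a/n,b/n)$. Every $v$ is exterior to at least one of the two arms.

**Lemma A.1.** *Fix an admissible triple, one of its arms $(a,b]$, and a unit vector $v$. Let $J\subset Z(a,b)$ be an interval with at least $\gamma n$ points.*

*(i) If $R=X+q$ and $\nabla R=\nabla X+\nabla q$ on $J$, with $q$ a cubic, then $|q|\le C(w+\|X\|_J+\|\nabla X\|_J)$.*

*(ii) There is an interval $J'\subset J$ with at least $\gamma n/10$ points, not depending on the data, such that $\|\nabla R\|_{J'}\le C(w+\min_{i\in J'}|R_i|)$.*

*(iii) If $v$ is exterior to the arm, then $\|R\|_H\le Cw+Cn^{-1}\|\nabla R\|_H$.*

**Proof of Lemma A.1.** The contrast at $i$ is unchanged if $Y$ is replaced by $\hat u$. Put $n_1=i-a$ and $n_2=b-i$. The means of $\hat u$ on $(a,i]$ and $(i,b]$ are $n\nabla R_i/n_1$ and $-n\nabla R_i/n_2$. The fitted slopes per unit of $t$ are
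$$\frac{6(n_1-1)n\nabla R_i-12n^2R_i}{n_1(n_1^2-1)}\qquad\text{and}\qquad\frac{6(n_2+1)n\nabla R_i+12n^2R_i}{n_2(n_2^2-1)} .$$

Let $\omega=(b-a)/(2n)$, and let $\mathsf R(y)$ be piecewise linear with $\mathsf R(y_i)=R_i/\omega^2$. Then $\mathsf R'=\nabla R_i/\omega$ on $(y_i,y_{i+1})$. For a line, $v^\top\boldsymbol\beta$ equals $A_0$ times its value at $y=0$ plus $A_1$ times its slope in $y$, where
$$A_0=v_0,\qquad A_1=\{v_1-v_0(a+b)/(2n)\}/\omega .$$
We have $c\le|A_0|+|A_1|\le C$, and $v$ is exterior exactly when $|A_1|\ge|A_0|$.

Substituting the means and slopes gives, uniformly for $i\in Z(a,b)$ and $y\in(y_i,y_{i+1})$,
$$v^\top(\widehat{\boldsymbol\beta}_{a,i}-\widehat{\boldsymbol\beta}_{i,b})=\frac{8\,(\varphi\mathsf R'+\psi\mathsf R)(y)}{(1-y^2)^2}+O(n^{-1})\big(|\mathsf R(y)|+|\mathsf R'(y)|\big),\tag{A.4}$$
where
$$\varphi(y)=A_0(1+2y^2)-3A_1y,\qquad \psi(y)=\frac{6A_0y(1+y^2)-3A_1(1+3y^2)}{1-y^2}.$$
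On this range $1-y^2\ge c$.

(i) We first show that no nonzero cubic solves $\varphi q'+\psi q=0$ on an interval. After multiplication by $1-y^2$ the equation is a polynomial identity, so it holds everywhere. Let $j\ge0$ be the order of vanishing of $q$ at $y=1$, so that $(1-y^2)q'/q\to-2j$ there.

If $A_0\ne A_1$, letting $y\to1$ gives $(12-6j)(A_0-A_1)=0$, so $j=2$. If $A_0=A_1$, then
$$\varphi=A_0(1-y)(1-2y),\qquad (1-y^2)\psi=-3A_0(1-y)(2y^2-y+1).$$
Dividing by $1-y$ and letting $y\to1$ gives $j=3$. By symmetry, $q$ also vanishes to order at least two at $-1$. This is impossible for a nonzero cubic.

By compactness, the $L^2$ norm of $\varphi q'+\psi q$ is at least $c|q|$, uniformly over the relevant intervals and coefficients $(A_0,A_1)$. Now (A.4) gives
$$c|q|\le C(w+\|X\|_J+\|\nabla X\|_J+|q|/n),$$
and the last term is absorbed.

(ii) Divide $J$ into seven nearly equal parts. The polynomial $\varphi$ has at most two zeros, and its coefficient norm is at least $c$. Some part $J'$ neither contains nor adjoins a part containing the real part of a zero, where a real part outside $J$ is assigned to the nearest part. On $J'$ we have $|\varphi|\ge c$, so (A.4) gives
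$$|\nabla R_i|\le C\big(|v^\top(\widehat{\boldsymbol\beta}_{a,i}-\widehat{\boldsymbol\beta}_{i,b})|+|R_i|\big).$$
Apply the discrete Gronwall inequality in both directions from a minimizer of $|R_i|$. It yields $\max_{J'}|R_i|\le C(w+\min_{J'}|R_i|)$, and (ii) follows.

(iii) After dividing by $A_1$ we may take $A_1=1$ and $|A_0|\le1$. Then $\varphi(1/2)\le0\le\varphi(-1/2)$. For $|y|\le1/2$,
$$(1-y^2)\big(\psi-\tfrac12\varphi'\big)=A_0(4y+8y^3)-\tfrac32-\tfrac{21}2y^2\le4|y|-\tfrac{13}2y^2-\tfrac32\le-\tfrac12 .$$
Integration by parts therefore gives
$$\int_{-1/2}^{1/2}(\varphi\mathsf R'+\psi\mathsf R)\,\mathsf R=\tfrac12\big[\varphi\mathsf R^2\big]_{-1/2}^{1/2}+\int_{-1/2}^{1/2}\big(\psi-\tfrac12\varphi'\big)\mathsf R^2\le-\tfrac12\int_{-1/2}^{1/2}\mathsf R^2 .$$
Hence $\|\mathsf R\|\le2\|\varphi\mathsf R'+\psi\mathsf R\|$ in $L^2[-1/2,1/2]$. Combine this with (A.4) and with $\|R\|_H\le C\|\mathsf R\|+Cn^{-1}\|\nabla R\|_H$. ∎

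**Lemma A.2.** *There is $c_0>0$ such that, if (2.1) holds and $\Lambda:=\Lambda_3(S^u)\le c_0n$, then*
$$T(s,k,e)\le C\Lambda^2\eta(k)^{-6}$$
*for every admissible triple with $n\eta(k)\ge2$.*

**Proof of Lemma A.2.** Fix the triple and a unit vector $v$. Write $U=U^u+U^f$ for the noise and trend parts, and put $N=\|\widetilde S\|_{[0,n]}>0$. On each *piece* $[\tau_{j-1},\tau_j]$ we have $U^f=q_j$ and $\nabla U^f=\nabla q_j$ for a cubic $q_j$. By adding cubics, arrange that $\nabla U^u=\widetilde S$, that $\max|U^u|\le2N$, and that $q_j=0$ on the piece containing $k$.

Consider an arm with cubic $p$. If piece $j$ shares at least $\gamma n$ points with $Z(a,b)$, Lemma A.1(i) gives
$$|q_j-p|\le C(w+N).\tag{A.5}$$
This applies to every piece that meets the core. Hence $\|\nabla R\|_H\le C(w+N)$.

Take an arm to which $v$ is exterior. By Lemma A.1(iii), $\|R\|_H\le C(w+N/n)$. The core contains an interval $J$ of at least $\gamma n$ points within a single piece. Lemma A.1(ii) gives $J'\subset J$ with $\|\nabla R\|_{J'}\le C(w+N/n)$. This $J'$ contains a block, on which $\nabla R$ equals $\widetilde S$ plus a quadratic. Thus $N/\Lambda\le C(w+N/n)$. For $c_0$ small it follows that
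$$N\le C\Lambda w.\tag{A.6}$$

It remains to bound $p_L$ and $p_R$. Apply (A.5) within the intervals $[k-h+h_\delta,k-h_\delta]$ and $[k+h_\delta,k+h-h_\delta]$, each of which has at least $3\gamma n$ points. If $(k-h,k+h)$ contains no change-point, then $|p_L|+|p_R|\le C(w+N)$.

Otherwise it contains exactly one, say $\tau$. Let $q$ be the cubic of the piece on the far side of $\tau$ from $k$. The arm not containing $\tau$ has $|p|\le C(w+N)$. The other arm satisfies either the same bound or $|q-p|\le C(w+N)$. In the latter case, since $p_L$ and $p_R$ have the same value and the same difference at $k$,
$$|q(k)|+|\nabla q(k)|\le C(w+N).$$

Both $q$ and $\nabla q$ vanish at $\tau$. So $q=\pi\ell$, where $\pi(t)=(t-\tau)(t-\tau-1)/n^2$ and $\ell$ is a line. Put $\eta=\eta(k)=|k-\tau|/n\ge2/n$. Then $\pi(k)$ and $\pi(k+1)$ are at least $\eta^2/2$, and $|\nabla\pi(k)|=2\eta$. The identities
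$$q(k)=\pi(k)\ell(k),\qquad \nabla q(k)=\pi(k+1)\nabla\ell+\ell(k)\nabla\pi(k)$$
now give $|q|\le C\eta^{-3}(w+N)$.

In all cases, (A.6) and $\Lambda\ge1$ yield $|p_L|+|p_R|\le C\eta(k)^{-3}\Lambda w$, with $w>0$. Choose $v$ to minimize $w$ and apply (A.2). ∎

**Lemma A.3.** *There is $C_0$ with the following property. Suppose that, up to a quadratic, $S_t=\rho^tX_t$ with $\rho=\mathrm e^{-\theta/n}$, $\theta>0$ and $\mathrm e^{\gamma_0\theta}\ge C_0\Lambda_0(X)$. Then $G_n^*\le C$.*

**Proof of Lemma A.3.** Remove the quadratic, and fix a triple and $v$. Apply Lemma A.1(ii) to the left half of the core of the left arm. Call the resulting interval $J'$ and its right endpoint $i_1$. Choose the additive constant in $U$ so that $U_{i_1}=0$, and put $\bar N=\rho^{i_1}\|X\|_{[0,n]}>0$. Then $\|S\|_{[i_1,n]}\le\bar N$, and $|U_t|\le2\bar N$ for $t\ge i_1$.

Apply Lemma A.1(i) to $R=U-p$ on the right half of each core. Both halves lie to the right of $i_1$, so
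$$|p_L|+|p_R|\le C(w+\bar N).$$
On the left arm $|R_{i_1}|\le C|p_L|$. By the choice of $J'$,
$$\|S\|_{J'}\le\|\nabla R\|_{J'}+C|p_L|\le C_1(w+\bar N).$$
On the other hand, $J'$ contains a block that ends at least $\gamma_0n$ before $i_1$. Therefore
$$\|S\|_{J'}\ge\mathrm e^{\gamma_0\theta}\bar N/\Lambda_0(X)\ge C_0\bar N .$$
With $C_0=2C_1$ we obtain $\bar N\le w$, and hence $|p_L|+|p_R|\le Cw$. Apply (A.2). ∎

The last lemma is a stochastic counterpart of Turán's inequality for exponential sums (see Nazarov, 1994). Bounding small-ball probabilities by covariance determinants is a classical device, and Weber (2011) gives related bounds for stationary Gaussian sequences. Here the same prediction error also controls extrapolation, so the spectrum cancels from the ratio.

We use Theorem 1.1 of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities bounded by $L$, its orthogonal projection onto any $K$-dimensional subspace has density at most $(C_*L)^K$, with $C_*$ absolute. Consequently, let a vector of $K$ linear forms in the $z_j$ have nonsingular covariance $\Sigma$. Then it lies in any open set $O$ with probability at most
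$$C^K(\det\Sigma)^{-1/2}\operatorname{vol}(O).\tag{A.7}$$
Infinite sums are covered by truncation and the portmanteau theorem.

**Lemma A.4.** *Let $\nu\in\{0,3\}$ and $\rho=\mathrm e^{-\theta/n}$ with $\theta\ge0$. Suppose that for every integer $1\le g\le n/3$,*
$$(1-\mathcal B^g)^\nu x_t=\rho^t\chi_t,\qquad \nu g\le t\le n,$$
*where $\chi=\chi^{(g)}$ is a weakly stationary sequence of linear forms in the $z_j$, with positive variance when $g=1$. Then*
$$\mathbb P\{\Lambda_\nu(x)>\mathrm e^{3\theta}y\}\le\Psi(y),\qquad C\le y\le n .$$

**Proof of Lemma A.4.** Write $N=N_{\nu,[0,n]}(x)$ and $N_J=N_{\nu,J}(x)$. A nonzero linear form in the $z_j$ has a density, so $N>0$ almost surely. Fix an integer $1\le K\le l/4$ and put $g=\lfloor l/(K+3)\rfloor$. Then $n/g\le CK$.

Among real polynomials $\pi$ of degree at most $K$ with $\pi(0)=1$, choose one minimizing
$$\sigma^2=\operatorname{Var}\{\pi(\mathcal B^g)\chi_t\}.$$
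We may take $\pi(z)=\prod_{j\le K}(1-a_jz)$ with all $|a_j|\le1$. Indeed, replacing each $a_j$ of modulus above one by $1/\bar a_j$ divides $|\pi|$ on the unit circle by a constant larger than one. The errors
$$E_t^+=\pi(\mathcal B^g)\chi_t,\qquad E_t^-=\pi(\mathcal B^{-g})\chi_{t+\nu g}$$
both have variance $\sigma^2$. Put $E=\|E^+\|_{[0,n]}+\|E^-\|_{[0,n]}$.

*Extrapolation.* Fix a block $J$ and let $q$ attain $N_J$. Wherever the indices lie in $[0,n]$,
$$\pi(\rho^g\mathcal B^g)(1-\mathcal B^g)^\nu(x-q)_t=\rho^tE_t^+,$$
$$\pi(\rho^{-g}\mathcal B^{-g})(1-\mathcal B^{-g})^\nu(x-q)_t=(-1)^\nu\rho^{t+\nu g}E_t^- .$$
On each residue class modulo $g$, these are recursions of order $K'=K+\nu$ whose characteristic roots have modulus at most $\lambda=\rho^{-g}$. The block supplies $K'$ initial values in each class.

For either recursion, the absolute values of the coefficients sum to at most $(2\lambda)^{K'}$. The $j$th coefficient of the reciprocal power series has modulus at most
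$$\binom{j+K'-1}{j}\lambda^j\le2^{j+K'}\lambda^j .$$
Here $j$ and $K'$ are at most $n/g\le CK$, and $\lambda^{n/g}=\mathrm e^\theta$. Solve forwards and backwards from $J$ to obtain
$$|(x-q)_t|\le C^K\mathrm e^{2\theta}\Big\{\sum_{i\in J,\ i\equiv t}|(x-q)_i|+\sum_{0\le i\le n,\ i\equiv t}\big(|E_i^+|+|E_i^-|\big)\Big\},$$
with congruences modulo $g$. Each class has at most $CK$ elements. Squaring and summing gives
$$N\le C^K\mathrm e^{2\theta}(N_J+E).\tag{A.8}$$

*Small balls.* Suppose $\sigma>0$, and let $t_0=\min J$. For $0\le o<g$ put
$$\boldsymbol\chi_o=\big(\chi_{t_0+o+(3+j)g}\big)_{0\le j<K}.$$
Its covariance determinant is the product of the prediction error variances of orders $0,\dots,K-1$, so it is at least $\sigma^{2K}$. A ball of radius $a\sqrt K$ in $\mathbb R^K$ has volume at most $(Ca)^K$. By (A.7),
$$\mathbb P\big(\|\boldsymbol\chi_o\|\le a\sigma\sqrt K\big)\le(Ca)^K,\qquad a>0 .$$

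The filter $(1-\mathcal B^g)^\nu$ annihilates $q$, and here it involves only indices in $J$. Hence
$$\frac1g\sum_o\|\boldsymbol\chi_o\|^2\le64\,\mathrm e^{2\theta}\,\frac ng\,N_J^2\le CK\mathrm e^{2\theta}N_J^2 .$$
Let $r\ge1$. If $N_J\le\sigma\mathrm e^{-\theta}/r$, then at least half of the offsets $o$ satisfy $\|\boldsymbol\chi_o\|\le C\sigma\sqrt K/r$. Markov's inequality for the number of such offsets gives
$$\mathbb P(N_J\le\sigma\mathrm e^{-\theta}/r)\le2(C/r)^K.\tag{A.9}$$

*Conclusion.* Combine (A.8) and (A.9) and take a union over blocks. For some $C_1\ge2$,
$$\mathbb P\{\Lambda_\nu(x)>C_1^K\mathrm e^{3\theta}r^2\}\le C(C/r)^K+\mathbb P(E>\sigma r).\tag{A.10}$$
If $\sigma=0$, then $E=0$ almost surely and (A.10) follows from (A.8) alone.

Chebyshev's inequality bounds the last term by $C/r^2$. Under Assumption 2.1(ii), Bernstein's inequality for subexponential variables gives $(\mathbb E|E_t^\pm|^p)^{1/p}\le Cp\sigma$ for $p\ge2$. Minkowski's inequality gives the same bound for $E$, so the last term is then at most $C\mathrm e^{-cr}$.

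Finally take $r=y^{1/4}$ and $K=\lfloor\log y/(2\log C_1)\rfloor$. This $K$ lies in $[1,l/4]$ because $C\le y\le n$. Then $C_1^Kr^2\le y$ and $C(C/r)^K\le\exp(-c\log^2y)$, so (A.10) proves the lemma. ∎
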